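# A Short Convergence Proof for Federated Learning with Accelerated Client Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for federated learning with server momentum tend to be long, because momentum couples the rounds while local training couples the steps within a round. We give a short proof of the non-convex convergence theorem of Kim, Kim and Han for FedACG. The momentum is eliminated by completing a square, and the error of local training is controlled by a single inequality in which it appears on both sides. Both estimates concern one round, and neither depends on the other. Under the original assumptions, they yield a stronger theorem: the leading term no longer depends on the momentum coefficient, and larger learning rates are allowed. The same argument covers the proximal term of the algorithm.

## 1. Introduction

In federated learning, a server trains one model on data that remain with many clients. The standard method, FedAvg [2], lets a random group of clients take several stochastic gradient steps and then averages their updates. When the client datasets differ, the local steps bias this average and the sampling of clients makes it noisy.

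Kim, Kim and Han [1] proposed FedACG to counter these effects. Its server keeps a momentum vector and broadcasts a model that has already been moved along that vector. Their main theorem gives a convergence rate for smooth non-convex losses, with heterogeneous data, partial participation and no bound on the gradients. The proof uses six lemmas. It bounds the momentum by all past updates, the updates by the client drift, and the drift by the gradients, and then substitutes these bounds into one another.

We show that this chain is unnecessary. Measured by a suitable potential, a round of FedACG obeys the usual descent inequality for one step of SGD with a biased gradient, so only the bias and the second moment of that step need estimates. This has three consequences.

- The theorem of [1] follows from two short, independent estimates and the textbook formula for sampling without replacement. We prove all three.
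- The leading term of the rate improves by a factor $\sqrt{1-\lambda}$, where $\lambda$ is the momentum coefficient, and every constant is explicit.
- The proximal term of FedACG, which does not appear in the original proof, requires no additional step.

Section 2 credits the ideas we use. Section 3 sets up the argument and states the theorem, and Section 4 concludes. The proofs are in Appendix A.

## 2. Related Work

The assumptions and the form of the rate in [1] go back to the analysis of FedAvg by Karimireddy et al. [3], who also compare local gradients with gradients at the broadcast point. FedAvgM [4] adds heavy-ball momentum at the server, and FedMom [5] adds Nesterov momentum. Sun et al. [6] analyze a family containing both kinds under partial participation, with a heterogeneity condition that is the case $B=1$ of the one below. Cheng et al. [7] put momentum inside the local steps, which gives a different algorithm. Recently, Wang et al. [8] treated FedAvg without momentum under weaker conditions on noise and heterogeneity.

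A second line of work studies momentum on a single machine. The auxiliary sequence $z^t$ below appears in [9, 10] and is also used in [1, 6]. Liu, Gao and Yin [11] and Defazio [12] give Lyapunov analyses in which SGD with momentum matches the rate of SGD. Closest to our potential are those of Liu and Yuan [13] and of Qiu, Ma and Milzarek [14], who prove almost sure convergence results by adding a squared momentum term to the loss at $z^t$. We take this form from them and change the weight, which is $3L/(1-\lambda)$ in [14] and $L/2$ here.

The remaining devices also have precedents. The descent inequality for biased SGD is standard [15]. Bounding a drift in terms of itself is familiar from the analyses of random reshuffling [16] and FedNova [17]. Writing the reciprocal step size as a sum avoids case distinctions, as in [8]. Our contribution is to combine these tools so that the server and the clients can be analyzed separately within one round.

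## 3. Proposed Approach

### 3.1. Preliminaries

**Problem setup.** There are $N$ clients with differentiable losses $\mathcal F_i$ on a Euclidean space. The objective $\mathcal F=\frac1N\sum_i\mathcal F_i$ has a finite infimum $\mathcal F^*$. As in the analysis of [1], the clients have equal weights. Round $t$ uses a set $S_t$ of $S$ clients, drawn uniformly without replacement and independently of the past.

**FedACG algorithm.** Fix $\lambda\in[0,1)$, a proximal weight $\beta\ge0$, a learning rate $\eta>0$ and a number $K\ge1$ of local steps. Start from $\theta^0$ and $m^0=0$. In round $t$, the server broadcasts $\Phi^{t-1}=\theta^{t-1}+\lambda m^{t-1}$. Each client $i\in S_t$ sets $\theta_{i,0}=\Phi^{t-1}$ and computes

$$
\theta_{i,k+1}=\theta_{i,k}-\eta\big(\nabla\mathcal F_i(\theta_{i,k})+\xi_{i,k}+\beta(\theta_{i,k}-\Phi^{t-1})\big),\qquad 0\le k<K, \tag{1}
$$

where $\xi_{i,k}$ is the gradient noise. We omit the index $t$ on quantities internal to a round. The server then sets

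$$
\Delta^t=\frac1S\sum_{i\in S_t}(\theta_{i,K}-\Phi^{t-1}),\qquad m^t=\lambda m^{t-1}+\Delta^t,\qquad \theta^t=\theta^{t-1}+m^t. \tag{2}
$$

### 3.2. One round as a biased gradient step

**A potential for the server.** If all later client updates were zero, the momentum would still move the model by $(\lambda+\lambda^2+\cdots)m^t$. We evaluate the loss where the model would come to rest and add a penalty for the remaining distance:

$$
w^t=\frac{\lambda}{1-\lambda}m^t,\qquad z^t=\theta^t+w^t,\qquad \Psi^t=\mathcal F(z^t)+\frac L2\|w^t\|^2.
$$

Here $L$ is the smoothness constant of Section 3.4. Note that $\Psi^0=\mathcal F(\theta^0)$ and $\Psi^t\ge\mathcal F^*$. Put $d=\Delta^t/(1-\lambda)$. Since $\lambda m^{t-1}=(1-\lambda)w^{t-1}$, Eq. (2) gives $m^t=(1-\lambda)(w^{t-1}+d)$, and hence

$$
w^t=\lambda(w^{t-1}+d),\qquad z^t=z^{t-1}+d,\qquad z^{t-1}-\Phi^{t-1}=\lambda w^{t-1}. \tag{3}
$$

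**Frozen gradients for the clients.** Let $g_i=\nabla\mathcal F_i(\Phi^{t-1})$ and $g=\nabla\mathcal F(\Phi^{t-1})$. The direction in Eq. (1) equals $g_i+\xi_{i,k}+e_{i,k}$, where

$$
e_{i,k}=\nabla\mathcal F_i(\theta_{i,k})-g_i+\beta(\theta_{i,k}-\Phi^{t-1}).
$$

Let $v$ and $e$ be the averages of $g_i+\xi_{i,k}$ and of $e_{i,k}$, respectively, over $i\in S_t$ and $0\le k<K$. Then

$$
d=-\gamma(v+e),\qquad\text{where}\quad \gamma=\frac{\eta K}{1-\lambda}. \tag{4}
$$

Thus $z^t$ takes a step of size $\gamma$ along an unbiased mini-batch gradient $v$, perturbed by an error $e$.

### 3.3. Discussion

**Comparison with the original proof.** By Eq. (3), the penalty in $\Psi^t$ contracts in every round. This contraction pays for evaluating the gradient at $\Phi^{t-1}$ instead of $z^{t-1}$, so we never estimate the size of the momentum. The table lists what replaces each part of the original argument.

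| Task | Proof in [1] | Present proof |
|---|---|---|
| Momentum | Expand over all past rounds and exchange a double sum (Lemma 4 there) | Complete a square |
| Local training | Derive a step-by-step recursion and sum a geometric series (Lemma 6 there) | Solve one linear inequality |
| Size of the update | Separate noise from moving gradients and reintroduce the drift (Lemmas 3 and 5 there) | Compute the second moment of $v$ at a fixed point |
| Learning rate | Case analysis (Lemma 2 there) | One explicit choice |

The weight $L/2$ also explains the sharper rate. It is large enough to absorb the mismatch between the two points, yet it at most doubles the usual second-order term $\frac L2\|d\|^2$. The factor $1/(1-\lambda)$ from the completed square multiplies only the squared mean of $d$, and not its variance.

**Comparison with FedAvgM.** The proof uses the position of the broadcast point only through $\|z^{t-1}-\Phi^{t-1}\|\le\|w^{t-1}\|$. It therefore applies unchanged to FedAvgM, which broadcasts $\theta^{t-1}$. In particular, our bound does not explain the empirical advantage of the lookahead reported in [1].

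### 3.4. Convergence analysis of FedACG

We work under the three assumptions of [1].

- **(A1)** Each $\nabla\mathcal F_i$ is $L$-Lipschitz.
- **(A2)** Given the earlier rounds and $S_t$, the clients draw their noise independently. Given also the earlier steps of client $i$, the vector $\xi_{i,k}$ has mean zero and second moment at most $\sigma^2$.
- **(A3)** There are $\sigma_g\ge0$ and $B\ge1$ with $\frac1N\sum_i\|\nabla\mathcal F_i(x)\|^2\le\sigma_g^2+B^2\|\nabla\mathcal F(x)\|^2$ for all $x$.

The analysis in [1] takes each local direction to be unbiased for $\nabla\mathcal F_i$, which is the case $\beta=0$. To include $\beta>0$, we require in (A1) that $x\mapsto\nabla\mathcal F_i(x)+\beta x$ be $L$-Lipschitz as well. This adds nothing when $\beta=0$, and it always holds after replacing $L$ by $L+\beta$. Write

$$
\delta=\mathcal F(\theta^0)-\mathcal F^*,\qquad M_1^2=\sigma^2+K\Big(1-\frac SN\Big)\sigma_g^2,\qquad M_2=\frac{\sigma^2}K+\sigma_g^2,\qquad V=\frac{M_1^2}{KS}.
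$$

**Theorem 1 (Convergence for non-convex functions).** *Assume (A1)–(A3). Let $T\ge1$ and $C\ge10\max\{B^2,(1-\lambda)^{-1}\}$. For every $0<\eta\le\frac{1-\lambda}{CKL}$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal F(\Phi^{t-1})\|^2\le\frac{4\delta}{\gamma T}+16L\gamma V+16(1-\lambda)^2L^2\gamma^2M_2. \tag{5}
$$

*If $\delta>0$, an explicit $\eta$ in this range makes the right-hand side at most*

$$
20\,\frac{M_1\sqrt{L\delta}}{\sqrt{TKS}}+20\,\frac{\big((1-\lambda)L\delta\big)^{2/3}M_2^{1/3}}{T^{2/3}}+\frac{4CL\delta}{T}. \tag{6}
$$

The original theorem is a special case. As in its original proof, the rate refers to a tuned learning rate below the stated threshold, since the model stops moving as $\eta\to0$.

**Corollary 1 (Theorem 1 of [1]).** *Assume (A1)–(A3), and let $D=\delta/(1-\lambda)$. For a suitable $\eta\le\frac{(1-\lambda)^2}{64KL(B^2+1)}$,*

$$
\min_{1\le t\le T}\mathbb E\|\nabla\mathcal F(\theta^{t-1}+\lambda m^{t-1})\|^2\le\mathcal O\!\left(\frac{M_1\sqrt{LD}}{\sqrt{TKS}}+\frac{\big(LD(1-\lambda)^2\big)^{2/3}M_2^{1/3}}{(T+1)^{2/3}}+\frac{B^2LD}{T}\right),
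$$

*where $\mathcal O$ hides an absolute constant.*

The first term of Eq. (6) has $\delta$ where the corollary has $\delta/(1-\lambda)$. With the smallest admissible $C$, its last term has the maximum of $B^2$ and $(1-\lambda)^{-1}$ where the corollary has their product.

## 4. Conclusion

We proved the convergence theorem for FedACG by viewing each round as one biased gradient step on a potential. The server estimate uses nothing about how the update was computed, and the client estimate uses nothing about momentum. This separation shortens the proof and removes the momentum coefficient from the leading term of the rate.

## Appendix A. Convergence of FedACG

We keep the notation of Section 3.2 and write $\mathbb E_t$ for the expectation given rounds $1,\dots,t-1$. For fixed client sets, every iterate is a Lipschitz function of finitely many square-integrable noise vectors. Hence all expectations below are finite.

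### A.1. Preliminary lemma

**Lemma 1 (sampling without replacement).** *Let $Q=\frac1N\sum_i\|g_i\|^2$. There is $\rho\in[0,1]$ with $\rho\le\frac2S(1-\frac SN)$ such that*

$$
\mathbb E_t\Big\|\frac1S\sum_{i\in S_t}g_i\Big\|^2=(1-\rho)\|g\|^2+\rho Q.
$$

*Proof.* For $N=1$, take $\rho=0$. Otherwise, two distinct random clients satisfy $\mathbb E_t\langle g_i,g_j\rangle=(N\|g\|^2-Q)/(N-1)$. Expanding the square gives $\frac QS+\frac{S-1}S\cdot\frac{N\|g\|^2-Q}{N-1}$, which is the claim with $\rho=\frac{N-S}{S(N-1)}$. $\square$

### A.2. Convergence for non-convex functions

*Proof of Theorem 1.* The condition on $\eta$ says that $L\gamma\le1/C$. Since $\eta K=(1-\lambda)\gamma\le\gamma$, Lemmas 2 and 3 below both apply. Using them in turn,

$$
\begin{aligned}
\mathbb E_t\Psi^t-\Psi^{t-1}
&\le-\frac\gamma2\|g\|^2+2L\gamma^2\,\mathbb E_t\|v\|^2+\gamma\,\mathbb E_t\|e\|^2\\
&\le-\gamma\Big(\frac12-2L\gamma B^2-4L^2\gamma^2B^2\Big)\|g\|^2+4L\gamma^2V+4(1-\lambda)^2L^2\gamma^3M_2.
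\end{aligned}
$$

The bracket is at least $\frac12-\frac15-\frac1{25}>\frac14$. Take expectations, sum over $t$, and use $\Psi^0-\mathbb E\Psi^T\le\delta$. Dividing by $\gamma T/4$ gives Eq. (5).

For Eq. (6), choose $\eta=(1-\lambda)\gamma/K$ with

$$
\frac1\gamma=CL+p+q,\qquad p=\Big(\frac{LVT}\delta\Big)^{1/2},\qquad q=\Big(\frac{(1-\lambda)^2L^2M_2T}\delta\Big)^{1/3}.
$$

Then $L\gamma\le1/C$, $\gamma p\le1$ and $\gamma q\le1$. The right-hand side of Eq. (5) is therefore

$$
\frac\delta T\Big(\frac4\gamma+16\gamma p^2+16\gamma^2q^3\Big)\le\frac\delta T\,(4CL+20p+20q),
$$

which is Eq. (6). $\square$

*Proof of Corollary 1.* If $\delta=0$, then $\Phi^0=\theta^0$ is a minimizer and the left-hand side vanishes. Otherwise, take $C=64(B^2+1)/(1-\lambda)$ in Theorem 1. In Eq. (6), use $\delta=(1-\lambda)D\le D$, $B^2+1\le2B^2$ and $T+1\le2T$. $\square$

**Lemma 2 (server).** *If $L\gamma\le(1-\lambda)/4$ and $\mathbb E_tv=g$, then*

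$$
\mathbb E_t\Psi^t-\Psi^{t-1}\le-\frac\gamma2\|g\|^2+2L\gamma^2\,\mathbb E_t\|v\|^2+\gamma\,\mathbb E_t\|e\|^2.
$$

*Proof.* Write $z=z^{t-1}$ and $w=w^{t-1}$. By Eq. (3) and the $L$-smoothness of $\mathcal F$,

$$
\begin{aligned}
\Psi^t-\Psi^{t-1}&\le\langle\nabla\mathcal F(z),d\rangle+\frac L2\big(\|d\|^2+\lambda^2\|w+d\|^2-\|w\|^2\big)\\
&\le\langle\nabla\mathcal F(z)+\lambda^2Lw,\,d\rangle-\frac{(1-\lambda)L}2\|w\|^2+L\|d\|^2.
\end{aligned}
$$

The vector $\nabla\mathcal F(z)+\lambda^2Lw$ is determined by the earlier rounds. It lies within $2L\|w\|$ of $g$, because $\|z-\Phi^{t-1}\|\le\|w\|$. With $\bar d=\mathbb E_td$, completing the square in $\|w\|$ gives

$$
2L\|w\|\|\bar d\|-\frac{(1-\lambda)L}2\|w\|^2\le\frac{2L}{1-\lambda}\|\bar d\|^2\le\frac1{2\gamma}\|\bar d\|^2.
$$

Since $\bar d=-\gamma(g+\mathbb E_te)$ by Eq. (4), we obtain

$$
\begin{aligned}
\mathbb E_t\Psi^t-\Psi^{t-1}&\le\langle g,\bar d\rangle+\frac1{2\gamma}\|\bar d\|^2+L\,\mathbb E_t\|d\|^2\\
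&=-\frac\gamma2\|g\|^2+\frac\gamma2\|\mathbb E_te\|^2+L\gamma^2\,\mathbb E_t\|v+e\|^2.
\end{aligned}
$$

The claim follows from $\|\mathbb E_te\|^2\le\mathbb E_t\|e\|^2$, $\|v+e\|^2\le2\|v\|^2+2\|e\|^2$ and $2L\gamma\le\frac12$. $\square$

**Lemma 3 (clients).** *If $\eta KL\le\frac12$, then*

$$
\mathbb E_tv=g,\qquad \mathbb E_t\|v\|^2\le B^2\|g\|^2+2V,\qquad \mathbb E_t\|e\|^2\le4(\eta KL)^2\big(B^2\|g\|^2+M_2\big).
$$

*Proof.* Given the earlier rounds and $S_t$, the $KS$ noise vectors are centered and pairwise orthogonal in expectation, by (A2). As $S_t$ is uniform, $\mathbb E_tv=g$. Lemma 1, (A3) and $B\ge1$ give

$$
\mathbb E_t\|v\|^2\le(1-\rho)\|g\|^2+\rho Q+\frac{\sigma^2}{KS}\le B^2\|g\|^2+\rho\sigma_g^2+\frac{\sigma^2}{KS}\le B^2\|g\|^2+2V.
$$

For $i\in S_t$, let $\varepsilon_i=\max_{0\le k<K}\mathbb E_t[\|e_{i,k}\|^2\mid S_t]$. By (A1) and Eq. (1),

$$
\|e_{i,k}\|\le L\|\theta_{i,k}-\Phi^{t-1}\|=\eta L\Big\|\sum_{j<k}(g_i+\xi_{i,j})+\sum_{j<k}e_{i,j}\Big\|.
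$$

The first sum has conditional second moment at most $K^2\|g_i\|^2+K\sigma^2$, by orthogonality. The second has conditional second moment at most $K^2\varepsilon_i$, by Cauchy–Schwarz. Hence

$$
\varepsilon_i\le2(\eta KL)^2\Big(\|g_i\|^2+\frac{\sigma^2}K+\varepsilon_i\Big).
$$

The coefficient of $\varepsilon_i$ on the right is at most $\frac12$, so $\varepsilon_i\le4(\eta KL)^2(\|g_i\|^2+\sigma^2/K)$. Finally, Jensen's inequality, uniform sampling and (A3) give

$$
\mathbb E_t\|e\|^2\le\mathbb E_t\Big[\frac1S\sum_{i\in S_t}\varepsilon_i\Big]\le4(\eta KL)^2\Big(Q+\frac{\sigma^2}K\Big)\le4(\eta KL)^2\big(B^2\|g\|^2+M_2\big).\qquad\square
$$
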